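# A Maximal Ancestral Graph Listing Algorithm with Optimal Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal ancestral graphs (MAGs) describe causal relations among observed variables when latent confounders and selection variables may exist. Observational data determine only a Markov equivalence class (MEC) of MAGs, so many tasks need a list of its members. Wang, Du, and Zhou gave the first MAG listing method that avoids brute force, and later one with polynomial delay. In this paper, we show that the delay need not depend on the size of the graph. For a partial ancestral graph with $m$ edges and maximum degree $\Delta$, our method updates one stored MAG in place and visits each member of the MEC exactly once with *worst-case delay* $O(\Delta)$. It uses $O(m\Delta^2)$ preprocessing time and $O(m\Delta)$ space. For bounded degree, this is constant delay after linear preprocessing. The delay is optimal, since some classes force $\Delta$ edges to change between two consecutive outputs. Under standard hypotheses on clique detection, we also bound the average time per MAG from below, even without selection variables.

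## 1. Introduction

Causal inference commonly starts from a graph whose vertices are variables and whose edges are causal relations. A *directed acyclic graph (DAG)* serves this purpose when every relevant variable is observed. Real data are often affected by *latent confounders*, which are unobserved common causes, and by *selection variables*, which decide whether a unit enters the sample. A *maximal ancestral graph (MAG)* accounts for both by allowing bi-directed and undirected edges (Richardson & Spirtes, 2002).

Conditional independences identify a MAG only up to its *Markov equivalence class (MEC)*, which is represented by a *partial ancestral graph (PAG)* (Zhang, 2008a). Tasks such as finding all possible causal effects therefore go through the members of the class (Malinsky & Spirtes, 2016). This is *MAG listing*. A class can be exponentially large, so efficiency is measured by the *delay*, the time between consecutive outputs.

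Wang et al. (2024) proved that an MEC can be listed by recursively fixing all the marks at one vertex. Their method tries $2^p$ candidates at a vertex with $p$ circles and tests each in $O(d^3)$ time, where $d$ is the number of vertices. Wang et al. (2025) obtained polynomial delay with new orientation rules, which is the best published guarantee that we know of. For the simpler task of DAG listing, Wienöbst et al. (2023) obtained delay linear in the size of the graph.

Linear delay is unavoidable if every graph is written out from the beginning. It can be avoided only if each MAG is obtained by editing the previous one. Without selection variables, there is an order in which consecutive MAGs differ in at most three edges (Wienöbst et al., 2023, Cor. 5). That order, however, comes from a search that remembers every graph visited. The main barrier to finding edits quickly is that their validity depends on paths of unbounded length, and that one edit can invalidate quadratically many others.

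In this paper, we overcome this barrier. Our contributions are as follows.

(1) We prove that every MAG in an MEC arises from a fixed MAG by exactly one *canonical sequence* of local moves, in the presence of both latent confounders and selection variables.

(2) We list the MEC with worst-case delay $O(\Delta)$, where $\Delta$ is the maximum degree. This is $O(d)$ on dense graphs, whose size is $\Theta(d^2)$, and $O(1)$ on graphs of bounded degree. The result also holds after local background knowledge is incorporated.

(3) We prove that the worst-case delay is optimal as a function of $\Delta$, and we give conditional lower bounds on the average time per MAG.

## 2. Preliminary

A *mixed graph* has at most one edge between two vertices, of type $\to$, $\leftrightarrow$, or $-$. Each end of an edge carries a *mark*, an arrowhead or a tail. A *partial mixed graph (PMG)* also allows circles ($\circ$), and $*$ stands for any mark. If $A\to B$, then $A$ is a *parent* of $B$ and $B$ is a *child* of $A$. If $A\leftrightarrow B$, they are *spouses*. We write $\mathrm{Pa}(X)$ for the parents of $X$, and $\mathrm{N}[X]$ for $X$ together with its neighbors. A *topological order* puts each parent before its children.

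A triple $A\,{*\!\!\to}\,B\,{\leftarrow\!\!*}\,C$ is a *collider*. A triple is *unshielded* if its ends are non-adjacent. A path $\langle A,Y_1,\dots,Y_r,C,D\rangle$ with $r\ge1$ is *discriminating* for $C$ if $A$ is not adjacent to $D$ and each $Y_i$ is both a collider on the path and a parent of $D$.

An *almost directed cycle* is a directed path whose ends are spouses. A mixed graph is *ancestral* if it has no directed or almost directed cycle and no endpoint of an undirected edge has an arrowhead. It is a MAG if, in addition, any two non-adjacent vertices can be m-separated. MAGs with the same m-separations are *Markov equivalent*. The PAG $\mathcal P$ of an MEC shows the marks shared by all members and has circles elsewhere.

Let $\mathbb M$ be obtained from $\mathcal P$ by orienting some circles, possibly none. Denote by $\mathcal S$ the set of MAGs in the MEC that have all the non-circle marks of $\mathbb M$. The *circle component* $H$ consists of all vertices and the edges $\circ\!\!-\!\!\circ$ of $\mathbb M$. An *acyclic moral orientation (AMO)* of $H$ is an acyclic orientation in which the parents of each vertex form a clique of $H$. Its edge $U\to X$ is *covered* if, within the orientation, the parents of $X$ are exactly $U$ and the parents of $U$. For an AMO $\alpha$, let $\mathcal L_\alpha$ be obtained from $\mathbb M$ by orienting $H$ as $\alpha$ and turning all edges $\circ\!\!\to$ and $-\!\circ$ into $\to$.

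**Definition 1.** The PMG $\mathbb M$ is *compatible* if it has the following properties.

- (Chordal) $H$ is chordal.
- (Complete) Each circle of $\mathbb M$ is an arrowhead in one member of $\mathcal S$ and a tail in another.
- (Constructive) $\mathcal L_\alpha\in\mathcal S$ for every AMO $\alpha$ of $H$.

These are three of the four conditions in Def. 1 of Wang et al. (2024). Every PAG satisfies them (Zhang, 2008a). So does every graph obtained from a PAG by valid local transformations and their orientation rules (Wang et al., 2024, Cor. 1).

Throughout, $\mathbb M$ is compatible and has $d$ vertices, $m$ edges, and maximum degree $\Delta$. Isolated vertices carry no marks and are discarded, so $d\le 2m$.

We use the word RAM with words of $\Theta(\log d)$ bits, and the usual output convention for Gray codes. The algorithm keeps an array with one entry per edge and signals whenever the array holds the next MAG. It can print the changed entries at no extra asymptotic cost. A separate copy of a MAG costs an additional $O(m)$ time.

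## 3. The Proposed Method

Sec. 3.1 outlines the method. Sec. 3.2 and Sec. 3.3 give its two components, and Sec. 3.4 combines them. Known results are stated in Appendix A, and the proofs are in Appendix B.

### 3.1. An Overview of the Method

We arrange $\mathcal S$ as a tree in which every node is a MAG and each child differs from its parent by one local move. Traversing such a tree with delay $O(\Delta)$ raises three challenges.

The first is to avoid repetition without storing earlier outputs. We put the moves in a fixed order and protect a few edges from further change, so that each MAG is reached in one way only.

The second is to keep track of the valid moves. Consider the all-circle PAG in which a clique of $k$ vertices is completely joined to pairwise non-adjacent vertices $D_1,\dots,D_k$. Take the MAG in which the clique is bi-directed and all other edges point to the $D_j$. Any one of its $k^2$ directed edges can be made bi-directed. Once this is done for an edge into $D_1$, it is impossible for all $k(k-1)$ edges into the other $D_j$. Updating edges one at a time thus costs $\Omega(\Delta^2)$. We instead group the parents of each vertex into *blocks* and update a whole block in constant time.

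The third is to spend no time on the many vertices at which nothing can change. We keep a list of the places where a move is available and charge its maintenance to the outputs that it produces.

### 3.2. Valid Moves and Canonical Sequences

We call $\mathcal M\in\mathcal S$ *reduced* if all its undirected edges are undirected in $\mathbb M$. For an edge $C\to D$, let $\tau(C,D)$ be the number of vertices $B$ with $C\to B\to D$.

**Definition 2.** The *blocks* of a vertex $D$ in a MAG are the connected components of the graph formed by $\mathrm{Pa}(D)$ and the bi-directed edges inside it. A block $\mathbf K$ of $D$ is *exposed* if there is an edge $A\,{*\!\!\to}\,Y$ with $Y\in\mathbf K$ and $A\notin \mathrm N[D]$.

The edges from exposed blocks to $D$ are the *visible* edges of Zhang (2008b). The next result recasts the criterion of Zhang & Spirtes (2005) in terms of blocks and triangles.

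**Proposition 1.** *Let $\mathcal M\in\mathcal S$ be reduced. Changing an edge $C\to D$ into $C\leftrightarrow D$ gives a member of $\mathcal S$ if and only if*

1. *the mark at $C$ on this edge is a circle in $\mathbb M$;*
2. *$\tau(C,D)=0$;*
3. *the block of $D$ that contains $C$ is not exposed.*

Fix an AMO $\alpha_0$, put $\mathcal L_0=\mathcal L_{\alpha_0}$, and fix a topological order $<$ of $\mathcal L_0$. Let $\mathbf Q(X)$ be the set of neighbors of $X$ in $H$ that are smaller than $X$. These are the parents of $X$ in $\alpha_0$, so they form a clique. We also keep a second order $\prec$, initially equal to $<$.

**Definition 3.** A *canonical sequence* starts from $\mathcal L_0$ and consists of the following three stages, in this order. Any stage may be empty.

1. **Reversals.** A reversal at $X$ takes a covered edge $U\to X$ of the current orientation of $H$, with $U\in\mathbf Q(X)$, and reverses it. It also moves $X$ to the position just before $U$ in $\prec$. The vertices $X$ are non-decreasing in $<$. For each $X$, the last edge reversed at $X$, if any, is *protected*.

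2. **Additions.** An addition at $D$ takes an unprotected edge $C\to D$ that satisfies the conditions of Prop. 1 and makes it bi-directed. The vertices $D$ are non-decreasing in $\prec$. For equal $D$, the vertices $C$ are decreasing in $\prec$.

3. **Erasures.** An erasure at $X$ replaces all arrowheads at $X$ by tails. It requires at least one such arrowhead. For every edge $U\,{*\!\!\to}\,X$, it also requires that $U<X$, that no edge has an arrowhead at $U$, and that the mark at $X$ is a circle in $\mathbb M$. The vertices $X$ are increasing in $<$.

**Theorem 1.** *Every canonical sequence ends in a member of $\mathcal S$, and every member of $\mathcal S$ is the end of exactly one canonical sequence.*

Prefixes of canonical sequences are canonical, so Thm. 1 gives the desired tree.

*Remark 1.* Consider the all-circle triangle with $A<B<C$. The reversals produce the six orders $ABC$, $ACB$, $CAB$, $BAC$, $BCA$, $CBA$. With the protected edges, they have $7,3,3,3,2,1$ continuations by additions, counting the empty one. These give the 19 members without undirected edges. Erasures give the remaining four.

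### 3.3. Updating the Valid Moves

A *slot* is a pair $(i,X)$ of a stage $i\in\{1,2,3\}$ and a vertex. It contains the moves of stage $i$ at $X$. Slots are ordered first by stage, and then by $<$ in stages 1 and 3 and by $\prec$ in stage 2. The *current slot* of a canonical sequence is the slot of its last move. For the empty sequence, it is a dummy slot before all others. A slot later than the current one is *live* if some move in it extends the sequence canonically.

Additions merge blocks, and a general union–find structure would not handle a merge in constant worst-case time. The following property lets us do so.

**Proposition 2.** *Suppose an edge $B\to A$ of a MAG satisfies conditions 2 and 3 of Prop. 1. Let $\mathbf K$ be a set of vertices that contains $B$ and is connected by bi-directed edges inside $\mathbf K$. If $\mathbf K$ contains no spouse of $A$, then $\mathbf K\subseteq\mathrm{Pa}(A)$ and $B$ has no child in $\mathbf K$.*

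Thus a block needs to be located only from those members that have no child in it. All other members may keep outdated pointers.

**Theorem 2.** *There is a data structure of size $O(m)$, built in $O(m\Delta)$ time, that follows a canonical sequence and has these properties.*

1. *Appending a move takes $O(\Delta)$ time.*
2. *Comparing two slots, or testing whether a later slot is live, takes $O(1)$ time.*
3. *The moves that extend the sequence in a given slot, current or later, are found in $O(\Delta)$ time.*
4. *Each move yields a set $\mathbf Z$ of at most $2\Delta$ vertices. The slots that are later than the move and whose vertices lie outside $\mathbf Z$ keep their liveness and their relative order.*

### 3.4. MAG Listing Algorithm

Alg. 1 searches the tree depth first. It keeps a linked list $\Lambda$ of the live slots, from latest to earliest.

```
Algorithm 1  GRAYMAGLIST
Require: a compatible PMG, for example a PAG
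 1: build L_0, the structure of Thm. 2, and the list Λ
 2: VISIT(0)
 3: function VISIT(depth)
 4:    if depth is even then report the current MAG
 5:    for each slot σ in Λ, latest first, and finally the current slot do
 6:       for each move in σ that extends the sequence do
 7:          apply the move and update the structure
 8:          keep in Λ only the slots later than σ with vertices outside Z
 9:          insert into Λ the live slots with vertices in Z
10:          VISIT(depth + 1)
11:          undo Lines 7-9
12:    if depth is odd then report the current MAG
```

Reporting at alternate depths keeps consecutive MAGs close to each other. The moves and reports pass through a buffer, from which they are applied to the output array at a steady rate. Both devices are standard (Sekanina, 1960; Uno, 2003). Our main result follows.

**Theorem 3.** *Let $\mathbb M$ be a PAG, or any compatible PMG, with $m$ edges and maximum degree $\Delta$. After $O(m\Delta^2)$ preprocessing time, the buffered Alg. 1 outputs each member of $\mathcal S$ exactly once, with worst-case delay $O(\Delta)$ and space $O(m\Delta)$. The algorithm is deterministic, and consecutive outputs differ by at most three moves or inverse moves.*

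**Corollary 1.** *If $\mathbb M$ has no undirected edge, the members of $\mathcal S$ without undirected edges can be listed within the same bounds, so that consecutive outputs differ in at most three edges.*

Cor. 1 covers the setting in which selection variables are assumed to be absent.

## 4. Related Works

The closest results are the listing methods of Wang et al. (2024; 2025), which branch on circles and apply orientation rules. Wang & Zhou (2026) showed that complete orientation under general background knowledge is NP-hard. Our method applies no orientation rules, since every node of its search tree is a MAG.

Our moves come from transformational characterizations of Markov equivalence. Covered reversals are due to Chickering (1995). Zhang & Spirtes (2005) and Tian (2005) studied single-edge changes of MAGs. Zhang and Spirtes passed through equivalent graphs with the fewest bi-directed edges, and our order of additions and Lemma 2 follow the proof of their Thm. 1. Both papers observed that single-edge changes do not suffice with undirected edges, and Thm. 4(1) below quantifies that observation. Dropping the arrowheads at a simplicial vertex appears in Drton & Richardson (2008). Our contributions are the unique decomposition in Thm. 1, the block updates in Thm. 2, and the resulting bounds.

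We also use general ideas from enumeration. A tree on the solutions underlies reverse search (Avis & Fukuda, 1996). Moving one vertex at a time through its earlier neighbors is used in Gray codes for acyclic orientations (Savage et al., 1993). Habib et al. (2001) listed the ideals of a poset with a sorted list of applicable elements. Wienöbst et al. (2023) used alternating output to order equivalent graphs with at most three changes per step.

## 5. Lower Bounds

We now show that the dependence on $\Delta$ is necessary. Two of the three bounds use standard hypotheses, each asserted for all fixed $k\ge3$ and $\varepsilon>0$.

- The *combinatorial $k$-clique hypothesis* says that no combinatorial algorithm detects a $k$-clique in an $n$-vertex graph in $O(n^{k-\varepsilon})$ time. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication.
- The *zero-weight $k$-clique hypothesis* says that no randomized algorithm detects a $k$-clique of total edge weight zero in $O(n^{k-\varepsilon})$ time. The input is a $k$-partite graph on $n$ vertices with integer weights of absolute value $n^{O(k)}$.

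**Theorem 4.** *Let $N$ denote the number of MAGs in the MEC.*

1. *For every $\Delta\ge1$, there is a PAG of maximum degree $\Delta$ such that every ordering of its MEC has two consecutive MAGs that differ in at least $\Delta$ edges.*
2. *Under the combinatorial $k$-clique hypothesis, no combinatorial algorithm lists an MEC in total time $O(d^c+N\Delta^{1-\varepsilon})$, for any constants $c$ and $\varepsilon>0$.*
3. *Under the zero-weight $k$-clique hypothesis, for every $c$ there is $\delta>0$ such that no algorithm lists an MEC in total time $O(d^c+Nd^{\delta})$.*

*Parts 2 and 3 hold even for classes in which no MAG has an undirected edge.*

Part 1 shows unconditionally that delay $\Omega(\Delta)$ is needed in our output model, whatever the preprocessing time. Part 2 shows that, for combinatorial algorithms, neither averaging nor excluding selection variables improves the exponent of $\Delta$. Part 3 rules out constant or polylogarithmic average time after polynomial preprocessing, for algorithms of any kind.

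## 6. Conclusion

We have shown that Markov equivalent MAGs can be listed with worst-case delay $O(\Delta)$, in the presence of latent confounders, selection variables, and local background knowledge, and that this delay is optimal in terms of $\Delta$. The results are theoretical, and we report no experiments. It remains open whether the same delay is possible with linear space and preprocessing when the degree is unbounded, and whether $\Delta$ can be replaced by a smaller parameter such as the degeneracy.

## A. Known Results

Besides the compatibility of PAGs stated in Sec. 2, we use five results.

**Fact 1** (Richardson & Spirtes, 2002). An ancestral graph is maximal if and only if no two non-adjacent vertices are joined by an *inducing path*. This is a path whose inner vertices are all colliders and all ancestors of an endpoint.

**Fact 2** (Spirtes & Richardson, 1996). Two MAGs are Markov equivalent if and only if they have the same adjacencies and the same unshielded colliders, and every path that is discriminating for a vertex in both graphs has that vertex as a collider in both or in neither.

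**Fact 3** (Zhang & Spirtes, 2005, Lemma 1; with undirected edges, Wang et al., 2024, Lemma 12). Changing $C\to D$ into $C\leftrightarrow D$ in a MAG gives a Markov equivalent MAG if all of the following hold.

- (a) The edge is the only directed path from $C$ to $D$.
- (b) Each parent of $C$ is a parent of $D$, and each spouse of $C$ is a parent or a spouse of $D$.
- (c) No path $\langle\dots,C,D\rangle$ is discriminating for $C$.
- (d) $C$ is on no undirected edge.

**Fact 4** (Tarjan & Yannakakis, 1984; Chickering, 1995). A chordal graph has an AMO in which any one prescribed vertex has no parent, and it can be found in linear time. Reversing an edge of an AMO gives an AMO if and only if the edge is covered.

**Fact 5** (Dietz & Sleator, 1987). A linear order can be kept in linear space so that deleting an element, inserting one next to a given element, and comparing two elements each take $O(1)$ worst-case time, deterministically.

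## B. Proofs

### B.1. Proof of Proposition 1

**Lemma 1.** *Let $A$ and $C$ be adjacent in an ancestral graph. If $A$ is an ancestor of $C$, then $A\to C$. If $A\,{*\!\!\to}\,B\to C$ for some $B$, then $A\,{*\!\!\to}\,C$.*

*Proof.* In both cases there is an arrowhead at $C$, so the edge between $A$ and $C$ is not undirected. Each other excluded edge closes a directed or almost directed cycle. □

**Lemma 2.** *Let $\mathcal M,\mathcal M'\in\mathcal S$, where $\mathcal M'$ is obtained by making a nonempty set $F$ of directed edges of $\mathcal M$ bi-directed. Let $\prec$ be a topological order of $\mathcal M$. Choose $C\to D$ in $F$ with $D$ earliest and, subject to this, $C$ latest. Then this edge satisfies the three conditions of Prop. 1 in $\mathcal M$.*

*Proof.* The two graphs differ at the mark at $C$, so it is a circle in $\mathbb M$.

Suppose $C\to B\to D$ in $\mathcal M$. Since $C\prec B\prec D$, neither edge is in $F$. They form an almost directed cycle with $C\leftrightarrow D$ in $\mathcal M'$, a contradiction.

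Suppose the block containing $C$ is exposed. Then $\mathcal M$ has a path $A\,{*\!\!\to}\,Y_1\leftrightarrow\dots\leftrightarrow Y_r=C$ with $A\notin\mathrm N[D]$ and all $Y_i\in\mathrm{Pa}(D)$. Let $j$ be least such that $Y_j\to D$ is in $F$. The path $\langle A,Y_1,\dots,Y_j,D\rangle$ is an unshielded triple if $j=1$, and is discriminating for $Y_j$ in both graphs if $j>1$. The vertex $Y_j$ is a collider on it in $\mathcal M'$ but not in $\mathcal M$, contradicting Fact 2. □

*Proof of Proposition 1.* Necessity is Lemma 2 with $|F|=1$. For sufficiency, we verify Fact 3. By condition 1 and completeness, some $\mathcal M^*\in\mathcal S$ has $D\,{*\!\!\to}\,C$.

(d) The undirected edges of $\mathcal M$ are in $\mathbb M$, hence in $\mathcal M^*$. So none contains $C$.

(a) Otherwise, take a shortest path $C\to B_1\to\dots\to B_r\to D$ with $r\ge1$. Condition 2 gives $r\ge2$. By Lemma 1 and minimality, the only chord of this path is $C\to D$. Hence all consecutive triples of $D,C,B_1,\dots,B_r,D$ are unshielded non-colliders, in $\mathcal M$ and therefore in $\mathcal M^*$. In $\mathcal M^*$, the edge $D\,{*\!\!\to}\,C$ forces a tail at $C$ on the edge to $B_1$. That edge cannot be undirected, so $C\to B_1$. Repeating the argument gives $C\to B_1\to\dots\to D$ in $\mathcal M^*$, which contradicts $D\,{*\!\!\to}\,C$.

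(b) If $A\,{*\!\!\to}\,C$, then $A$ is adjacent to $D$ by condition 3. Apply Lemma 1.

(c) Let $\langle A,Y_1,\dots,Y_r,C,D\rangle$ be discriminating for $C$. Since $Y_r\to D$, condition 2 excludes $C\to Y_r$, so $C\leftrightarrow Y_r$. Then $Y_1,\dots,Y_r,C$ lie in one block of $D$, and the edge from $A$ exposes it. This contradicts condition 3.

The new graph is thus a Markov equivalent MAG. The changed mark is a circle in $\mathbb M$, so the graph is in $\mathcal S$. □

### B.2. Proof of Theorem 1

We treat the three stages in turn, starting with an observation. Suppose $H$ is oriented acyclically on the vertices smaller than $X$. This orders the clique $\mathbf Q(X)$ as $Q_1,\dots,Q_r$. An extension of the orientation to $X$ is acyclic exactly when, for some $s\in\{0,\dots,r\}$, the parents of $X$ are $Q_1,\dots,Q_s$ and its children are $Q_{s+1},\dots,Q_r$. Indeed, any other extension contains a directed triangle. Conversely, a cycle through $Q_a\to X\to Q_b$ with $a<b$ could be shortened by $Q_a\to Q_b$ to a cycle avoiding $X$. We call $s$ the *position* of $X$.

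**Lemma 3.** *Reversals produce only AMOs, and each AMO is produced by exactly one canonical sequence of reversals. If $X$ has position $s<r$ in it, then the protected edge of $X$ is $X\to Q_{s+1}$. If $s=r$, there is none. Just before $U\to X$ is reversed, $\mathrm{Pa}(X)=\mathrm{Pa}(U)\cup\{U\}$ holds in the whole MAG. The order $\prec$ remains topological.*

*Proof.* The first claim is Fact 4. Let $\alpha$ be an AMO. A reversed edge is never reversed again, so a sequence that ends in $\alpha$ reverses exactly the edges on which $\alpha$ and $\alpha_0$ differ. The vertices must be treated in increasing order. At $X$, the edges from $Q_r,Q_{r-1},\dots,Q_{s+1}$ must be reversed in this order, by the observation above. This proves uniqueness and identifies the protected edge.

For existence, consider an orientation reached by this sequence while $X$ is treated. Vertices larger than $X$ have only larger children, so the orientation is acyclic by the observation. The parents of a vertex $Y\ge X$ lie in $\mathbf Q(Y)$. The parents of a vertex $Y<X$ are among its parents in $\alpha$. So the orientation is an AMO, and every reversed edge is covered by Fact 4.

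Now let a reversal of $U\to X$ lead from $\mathcal L$ to $\mathcal L'$. Both are in $\mathcal S$ by the constructive property. Let $W\ne U$ be a parent of $X$. The triple $\langle W,X,U\rangle$ is a collider in $\mathcal L$ only, so $W$ is adjacent to $U$. Lemma 1 applied to $W\to X\to U$ in $\mathcal L'$ gives $W\to U$. Symmetrically, each parent $W\ne X$ of $U$ is a parent of $X$. This proves the equation.

In particular, the parents of $X$ in $\mathcal L'$ precede $U$ in $\prec$. Its children other than $U$ follow the old position of $X$, and hence follow $U$. Placing $X$ just before $U$ therefore keeps $\prec$ topological. □

**Lemma 4.** *For each reduced $\mathcal M\in\mathcal S$, there is exactly one AMO $\alpha$ such that $\mathcal M$ is obtained from $\mathcal L_\alpha$ by making some unprotected directed edges bi-directed.*

*Proof.* Edges outside $H$ impose no condition. An edge $\circ\!\!\to$ is $\to$ or $\leftrightarrow$ in $\mathcal M$, and an edge $-\!\circ$ is $\to$ because $\mathcal M$ is reduced. No edge of $H$ is undirected in $\mathcal M$. So the requirements are that (i) $\alpha$ agrees with every edge of $H$ that is directed in $\mathcal M$, and (ii) every protected edge is directed in $\mathcal M$.

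We determine $\alpha$ vertex by vertex in the order $<$. By (i) and (ii), $Q_{s+1}$ must be the first vertex of $\mathbf Q(X)$ that is a child of $X$ in $\mathcal M$, with $s=r$ if there is no such child. This proves uniqueness.

This choice satisfies (ii), and it satisfies (i) for the children of $X$. If $s<r$ and $Q_l\to X$ in $\mathcal M$, then Lemma 1 gives $Q_l\to Q_{s+1}$ in $\mathcal M$. By induction this edge is in $\alpha$, so $l\le s$. Thus we obtain an acyclic orientation satisfying (i) and (ii).

It remains to show that $\alpha$ is an AMO. Suppose $A\to B\leftarrow C$ in $\alpha$, with $A$ and $C$ non-adjacent in $H$. By Fact 4, one AMO contains $A\to B\to C$ and another contains $C\to B\to A$. If $A$ and $C$ were adjacent in $\mathbb M$, Lemma 1 would direct their edge in opposite ways in the two corresponding MAGs. This is impossible for an edge outside $H$. So the triple is unshielded in $\mathbb M$.

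By (i), every arrowhead of $\alpha$ is in $\mathcal M$. The triple is therefore an unshielded collider of $\mathcal M$, and so of every member of $\mathcal S$. This contradicts completeness for the circles at $B$. □

**Lemma 5.** *Let $\mathbf K$ be a nonempty clique in a mixed graph $\mathcal M'$, with no arrowhead at any of its vertices. Let $X$ be on no undirected edge, and let the edges with an arrowhead at $X$ be exactly $U\to X$ for $U\in\mathbf K$. Obtain $\mathcal M$ by making these edges undirected. If one of the two graphs is a MAG, then both are, and they are Markov equivalent.*

*Proof.* A directed or almost directed cycle has an arrowhead at each of its vertices. It therefore avoids $\mathbf K$ and uses no changed edge. Also, $\mathcal M$ has no arrowhead at $\mathbf K\cup\{X\}$, and $\mathcal M'$ has no undirected edge at $X$. Hence one graph is ancestral if and only if the other is.

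The only triples whose collider status differs are $\langle U,X,U'\rangle$ with $U,U'\in\mathbf K$. Here $U$ and $U'$ are adjacent, and neither is ever a collider. So the two graphs have the same paths with non-adjacent ends whose inner vertices are all colliders. In particular, they have the same unshielded colliders.

An inner vertex of such a path is outside $\mathbf K$, and no directed path from it enters $\mathbf K$. It thus has the same descendants in both graphs. By Fact 1, one graph is maximal if and only if the other is.

Finally, on a discriminating path for $X$, the vertex before $X$ is a collider and so is outside $\mathbf K$. The status of $X$ on that path is therefore the same in both graphs. Fact 2 gives equivalence. □

**Lemma 6.** *An erasure maps a member of $\mathcal S$ to a member of $\mathcal S$. Each $\mathcal M\in\mathcal S$ is obtained from exactly one reduced member by exactly one sequence of erasures at increasing vertices.*

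*Proof.* In an erasure at $X$, the arrowheads at $X$ are circles in $\mathbb M$. By completeness they form no unshielded collider, so the parents of $X$ form a clique. Lemma 5 gives the first claim.

Call an edge *extra* if it is undirected in the MAG but not in $\mathbb M$. We use induction on the number of extra edges of $\mathcal M$. Each erasure creates one, so the claim is clear when there are none.

Otherwise, let $X$ be the largest endpoint of an extra edge. Extra edges are directed in $\mathcal L_0$, from the smaller endpoint to the larger. Those at $X$ therefore point into $X$ in $\mathcal L_0$. This has three consequences:

- $X$ is on no undirected edge of $\mathbb M$.
- The marks at $X$ on the extra edges are circles in $\mathbb M$.
- The other endpoints of these edges form a clique, since $\mathcal L_0$ and $\mathcal M$ have the same unshielded colliders.

Direct the extra edges at $X$ into $X$. By Lemma 5, the result $\mathcal M'$ is in $\mathcal S$, and an erasure at $X$ takes it to $\mathcal M$. All extra edges of $\mathcal M'$ have both endpoints smaller than $X$.

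An erasure at $Y$ creates only extra edges whose larger endpoint is $Y$. So the sequence for $\mathcal M'$ given by induction uses only vertices smaller than $X$, and the erasure at $X$ can be appended. For the same reason, any increasing sequence that ends in $\mathcal M$ has its last erasure at $X$, applied to $\mathcal M'$. Uniqueness follows by induction. □

*Proof of Theorem 1.* By Lemma 3 and the constructive property, the reversals end in a reduced member $\mathcal L_\alpha$ of $\mathcal S$. Additions keep the graph reduced and in $\mathcal S$ by Prop. 1. Erasures keep it in $\mathcal S$ by Lemma 6.

Conversely, let $\mathcal M\in\mathcal S$. Lemma 6 determines the erasures and the reduced graph $\mathcal M'$ before them. Lemma 4 determines $\alpha$, and Lemma 3 determines the reversals and the order $\prec$. The additions must act on the edges where $\mathcal L_\alpha$ and $\mathcal M'$ differ, in the order prescribed by Def. 3. These edges are unprotected. By Lemma 2 and Prop. 1, applied repeatedly, each addition is allowed when its turn comes. □

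### B.3. Proof of Proposition 2

Suppose $\mathbf K\not\subseteq\mathrm{Pa}(A)$. Follow a bi-directed path in $\mathbf K$ from $B$ to its first vertex $Y'$ outside $\mathrm{Pa}(A)$, and let $Y$ be the vertex before it. Then $Y$ and $B$ are in the same block of $A$, and $Y'\ne A$ because $Y\to A$. This block is not exposed, so $Y'$ is adjacent to $A$. Lemma 1 gives $Y'\,{*\!\!\to}\,A$. Hence $Y'$ is a spouse of $A$, a contradiction.

So $\mathbf K\subseteq\mathrm{Pa}(A)$. A child of $B$ in $\mathbf K$ would now contradict $\tau(B,A)=0$. □

### B.4. Proof of Theorem 2

A move changes marks at one vertex or at two adjacent vertices. Let $\mathbf Z$ be the union of their closed neighborhoods, so $|\mathbf Z|\le2\Delta$.

Before a reversal or an addition, we enter the neighbors of the two endpoints in two scratch arrays, which we clear afterwards. This takes $O(\Delta)$ time and lets us find any edge at either endpoint in $O(1)$ time. The order $\prec$ is kept by Fact 5. Each stage has its own data, which are not updated once that stage is over.

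**Data for reversals.** We store the number $p(X)$ of parents of each vertex in the orientation of $H$. For each edge of $H$, we store the number $c(U,X)$ of common parents of its endpoints. The edge $U\to X$ is covered exactly when
$$c(U,X)=p(U)=p(X)-1.$$
Each vertex $X$ also counts its covered incoming edges from $\mathbf Q(X)$, which decides whether $(1,X)$ is live.

Reversing $U\to X$ changes $p$ only at $U$ and $X$. For each common neighbor $Y$ in $H$, it decreases $c(X,Y)$ if $U\to Y$ and increases $c(U,Y)$ if $X\to Y$. Only edges at $U$ or $X$ need to be tested again.

**Data for erasures.** Each vertex $X$ counts its arrowheads. It also counts the edges $U\,{*\!\!\to}\,X$ that violate a requirement for erasure. These two counts decide whether $(3,X)$ is live. After a move, only the edges at a vertex whose marks changed need to be tested again.

**Data for additions.** Call $D$ *pending* if $(2,D)$ is later than the current slot. Call a parent $C$ of $D$ *ready* if $C\to D$ is unprotected and satisfies conditions 1 and 2 of Prop. 1. For each pending $D$, we store:

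- the number $\tau(C,D)$ for each parent $C$;
- one *active record* for each block, holding a linked list of its members, the number of its ready members, and an exposure counter that is positive exactly when the block is exposed;
- the total number $w(D)$ of ready parents in unexposed blocks;
- a pointer $\lambda_D(C)$ to a record, for each parent $C$.

The slot $(2,D)$ is live exactly when $w(D)>0$. Whenever a record changes, we correct $w(D)$ in $O(1)$ time. When two blocks merge, one record is kept and the other is marked *retired*. So $D$ has at most as many records as parents, and its moves can be found in $O(\Delta)$ time by scanning the active records.

We maintain the following invariant, where $A_0$ is the vertex of the most recent addition.

> (I) Either $\lambda_D(C)$ is the active record of the block containing $C$, or it is retired. If it is retired, then $C\prec A_0$ and $C$ has a child in its block.

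Before the first addition, no record is retired, and each exposure counter equals the number of edges that expose its block.

*Update for a reversal of $U\to X$.* By Lemma 3, all other parents of $X$ are parents of $U$. Hence $\{U\}$ is a block of $X$ before the move. Symmetrically, $\{X\}$ is a block of $U$ after it. We delete the first record and build the second in $O(\Delta)$ time. No other block changes its members, since no bi-directed edge changes.

Three kinds of updates remain.

- For each child $D\notin\mathrm N[U]$ of $X$, we decrease the exposure counter of $\lambda_D(X)$. For each child $D\notin\mathrm N[X]$ of $U$, we increase that of $\lambda_D(U)$.
- Apart from the reversed edge, $\tau$ changes only on edges that lie in a triangle with $U$ and $X$. Each value is corrected by inspecting that triangle.
- The reversed edge becomes protected, and the previous protected edge of $X$, if any, ceases to be protected.

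All pointers are active, so each resulting change of readiness is recorded in $O(1)$ time.

*Update for an addition on $B\to A$.* We first deal with $A$ itself. If this is the first addition at $A$, we use its records to flag the parents of $A$ that lie in unexposed blocks. The flags stay correct during all additions at $A$. Indeed, such an addition removes one vertex from an unexposed block, the remaining pieces stay unexposed, and the other blocks are unaffected. We also decrease $\tau(C,A)$ for each common parent $C$ of $B$ and $A$. With these data, the moves in the current slot are found in $O(\Delta)$ time.

The vertices that remain pending are those with $D\succ A$. If $D$ is not a child of $B$, nothing stored for $D$ changes. So let $B\to D$, and let $\mathbf K$ be the block of $D$ containing $B$ before the move. The edge $D\to A$ is excluded by the order, and $A-D$ is excluded by the arrowhead at $A$. Three cases remain.

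*Case 1: $A\leftrightarrow D$.* The new arrowhead at $B$ comes from a neighbor of $D$ that is not a parent of $D$. Nothing stored for $D$ changes.

*Case 2: $A$ is not adjacent to $D$.* The only effect is that $\mathbf K$ is exposed after the move. If $\lambda_D(B)$ is active, we increase its exposure counter. If it is retired, then $B$ has a child in $\mathbf K$ by (I). By Prop. 2, $\mathbf K$ contains a spouse of $A$. So $\mathbf K$ was exposed already, and we do nothing.

*Case 3: $A\to D$.* Let $\mathbf K'$ be the block of $D$ containing $A$. Either there is no earlier addition or $A_0\preceq A$, so $\lambda_D(A)$ is active by (I).

If $\mathbf K\ne\mathbf K'$, then $\mathbf K$ contains no spouse of $A$. By Prop. 2, $\mathbf K\subseteq\mathrm{Pa}(A)$ and $B$ has no child in $\mathbf K$. So $\lambda_D(B)$ is active. It follows that
$$\mathbf K\ne\mathbf K'\iff \lambda_D(B)\text{ is active and differs from }\lambda_D(A),$$
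which is tested in $O(1)$ time.

If the blocks differ, we concatenate their lists, add their counts, store the result in $\lambda_D(A)$, and retire $\lambda_D(B)$. In either case, we then set $\lambda_D(B):=\lambda_D(A)$, decrease $\tau(B,D)$, and update the number of ready members.

We check (I). In a merge, the vertices whose pointers become retired lie in $\mathbf K\setminus\{B\}$. Each of them precedes $A$ and has the child $A$ in the merged block. A vertex other than $B$ whose pointer was already retired keeps its child, since blocks only grow and the only directed edge lost is $B\to A$. The pointer of $B$ is active after Case 3. In Cases 1 and 2, $A$ is not a parent of $D$, so $B$ loses no child in its block. Thus (I) is preserved.

Each child of $B$ costs $O(1)$ time, so an addition costs $O(\Delta)$.

In all three stages, liveness of later slots changes only at vertices of $\mathbf Z$, and only a vertex of $\mathbf Z$ moves in $\prec$. The data take $O(1)$ words per vertex and edge. To build them, we scan, for each vertex, the adjacency lists of its neighbors. This takes $O(m\Delta)$ time in total. □

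### B.5. Proof of Theorem 3 and Corollary 1

**Correctness.** By Thm. 2(4), Lines 8 and 9 keep $\Lambda$ equal to the sorted list of live slots. So Alg. 1 visits each canonical sequence once. By Thm. 1, it reports each member of $\mathcal S$ once.

**Distance between reports.** Call entering or leaving a node an *event*. There are four kinds of consecutive events.

| First event | Second event | Moves or inverse moves between them |
|---|---|---|
| enter a node | enter its child | 1 |
| enter a node | leave it | 0 |
| leave a node | enter its sibling | 2 |
| leave a node | leave its parent | 1 |

In each row, exactly one of the two events is a report. The third row cannot occur twice in succession. Hence every second event is a report, and consecutive reports are at most three moves apart.

**Cost of one node.** Let $\ell(x)$ be the length of $\Lambda$ at node $x$. On the way to $x$, Line 8 cuts the list at $\sigma$, unless $\sigma$ is the current slot. It then scans the part that is kept and deletes at most $6\Delta$ entries. That part has length at most $\ell(x)+6\Delta$. Line 9 inserts at most $6\Delta$ entries, each by a linear scan. The two lines therefore take $O(\Delta(1+\ell(x)))$ time and change $O(\Delta)$ words.

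We log the changed words, so Line 11 takes $O(\Delta)$ time. Between two events, the algorithm undoes at most one move, finds the moves of at most one slot, and applies at most one move. Thus each event costs $O(\Delta)$, plus $O(\Delta\,\ell(x))$ when it enters $x$.

Along a canonical sequence, each edge is reversed at most once and receives at most one addition, and each vertex has at most one erasure. The depth is therefore at most $2m+d\le4m$. Each level stores $O(\Delta)$ words, so the search uses $O(m\Delta)$ space.

**Cost of an interval.** Consider any $e$ consecutive events, and let $E$ be the set of nodes entered during them. We bound $\sum_{x\in E}\ell(x)$.

If $x\in E$ is also left during the interval, then all its children are in $E$. Each live slot gives a child, so $\ell(x)$ is at most the number of these children. Such nodes contribute at most $|E|$ in total.

The other nodes of $E$ form a downward path $x_1,\dots,x_r$ with $r\le4m+1$. We have $\ell(x_1)\le3d$. The slots that $x_{i+1}$ inherits from $x_i$ are later than the slot that produced $x_{i+1}$. Since slots are treated latest first, each of them has already produced a child of $x_i$, and that child is in $E$. So $\ell(x_{i+1})$ is at most $6\Delta$ plus the number of children of $x_i$ in $E$. Altogether,
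$$\sum_{x\in E}\ell(x)\le 2|E|+3d+6\Delta(4m+1)=O(e+m\Delta).$$
Hence any $e$ consecutive events take $O(\Delta(e+m\Delta))$ time.

**Buffering.** Divide the reports into batches of $b=m\Delta$, the last possibly smaller. Every second event is a report, so there is a constant $c_0$ such that producing any batch takes at most $c_0\Delta b$ time.

We store a batch as its sequence of moves, inverse moves, and report signals. Each item takes $O(1)$ words and can be applied to a separate output array in $O(\Delta)$ time. In particular, an erasure at $X$ is stored by naming $X$, and its inverse directs all undirected edges at $X$ into $X$.

The preprocessing builds the data structure, writes $\mathcal L_0$ into the output array, and produces the first batch. This takes $O(m\Delta^2)$ time. Afterwards, each time we output a MAG from one batch, we run the search for up to $c_0\Delta$ steps on the next batch. The next batch is then complete when it is needed. Two batches occupy $O(m\Delta)$ words, and each output takes $O(\Delta)$ time. This proves Thm. 3.

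For Cor. 1, omit the slots of stage 3. By Thm. 1, the remaining sequences end in exactly the reduced members of $\mathcal S$. When $\mathbb M$ has no undirected edge, these are the members without undirected edges. Each remaining move changes one edge, and the analysis is unchanged. □

### B.6. Proof of Theorem 4

**Part 1.** The complete MAGs on $\Delta+1$ vertices have no m-separations and form one MEC. It contains the undirected complete graph and at least one other MAG. Every other member has a vertex with an arrowhead, and none of the $\Delta$ edges at that vertex is undirected. So the undirected graph differs from its neighbor in any ordering in at least $\Delta$ edges.

The other two parts use the following construction.

**Lemma 7.** *Given an undirected graph $G$ on $n$ vertices, one can build in $O(n^2)$ time a PAG with $4n+1$ vertices, including a vertex $X$, with the following properties. No MAG in its MEC has an undirected edge. Mapping a MAG to the set of spouses of $X$ is a bijection from the MEC to the cliques of $G$, including the empty clique.*

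*Proof.* Make all edges of $G$ bi-directed. Attach to each vertex $V$ of $G$ a chordless bi-directed four-cycle through $V$ and three new vertices. Add a vertex $X$ with $X\to V$ for each vertex $V$ of $G$. The resulting graph $\mathcal M_\emptyset$ is ancestral. No vertex has both an arrowhead and a child, so it is maximal by Fact 1.

Every arrowhead of $\mathcal M_\emptyset$ forms an unshielded collider with an edge of a four-cycle. So each equivalent MAG has the form $\mathcal M_{\mathbf C}$, obtained by making the edges from $X$ to a set $\mathbf C$ bi-directed. There is no unshielded collider at $X$, so $\mathbf C$ is a clique.

Conversely, let $V\notin\mathbf C$, let $\mathbf C\cup\{V\}$ be a clique, and suppose $\mathcal M_{\mathbf C}$ is in the MEC. In this graph, $X$ is the only parent of $V$, the vertex $X$ has no parent, and every spouse of $X$ is a spouse of $V$. So Fact 3 applies to $X\to V$. By induction, every clique occurs.

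In particular, every single vertex occurs as $\mathbf C$. The PAG is therefore $\mathcal M_\emptyset$ with circles at $X$. □

When we run a listing algorithm on this PAG, we watch its writes to the output array and keep the spouses of $X$ in a linked list with a counter. This slows the algorithm by a constant factor. In both remaining parts, put $k=\max(3,\lceil c\rceil+1)$.

**Part 2.** We may assume $\varepsilon\le1$. If $G$ has no $k$-clique, then $N=O(n^{k-1})$, and the assumed algorithm stops within $O(n^{k-\varepsilon})$ time. Run it for that long. Answer yes if it has not stopped, or if $X$ has at least $k$ spouses in some output. Otherwise answer no. This decides $k$-clique in $O(n^{k-\varepsilon})$ time, and the reduction is combinatorial.

**Part 3.** We use the technique of hashing weights into intervals, as in Bringmann et al. (2022) and Dalirrooyfard et al. (2024). Put
$$q=\binom k2,\qquad s=\lceil n^{1/k^2}\rceil,\qquad \delta=\frac1{2k^2}.$$
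Consider a $k$-partite graph with edge weights $\omega(e)$ of absolute value at most $W$. Choose a prime $p>\max(s,qW)$ of size $n^{O(k)}$, and a uniformly random $x\in\{0,\dots,p-1\}$. Give each edge the residue $\rho(e)=x\,\omega(e)\bmod p$ and the color $\lfloor s\rho(e)/p\rfloor$.

A *pattern* assigns a color to each of the $q$ pairs of parts. Call it *plausible* if the sum of its colors is congruent modulo $s$ to one of $0,-1,\dots,-(q-1)$. There are $s^q=O(n^{1/2})$ patterns, and each $k$-clique has exactly one.

Let $R$ be the sum of the residues on a $k$-clique. The sum of its colors lies in $(sR/p-q,\;sR/p]$. If the clique has weight zero, then $p$ divides $R$, so its pattern is plausible. If its weight is nonzero, then $R\bmod p$ is uniform. A plausible pattern requires $R$ to be within $qp/s$ of a multiple of $p$, which has probability at most $(2q+1)/s$.

For each plausible pattern, keep only the edges that have the prescribed colors. List all cliques of this subgraph using Lemma 7 and the assumed algorithm, and test the weight of each $k$-clique listed.

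Suppose there is no $k$-clique of weight zero. The expected number of cliques over all these subgraphs is
$$O\bigl(s^q n^{k-1}+n^k/s\bigr)=O\bigl(n^{k-2\delta}\bigr).$$
The expected total time is therefore
$$O\bigl(s^q(n^2+n^c)+n^{k-2\delta}\,n^{\delta}\bigr)=O\bigl(n^{k-\delta}\bigr).$$

Stop the computation after three times this bound. Answer yes if it was cut off or found a $k$-clique of weight zero, and answer no otherwise. The answer is always correct when such a clique exists. When none exists, it is correct with probability at least $2/3$ by Markov's inequality. This contradicts the zero-weight $k$-clique hypothesis. □
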